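\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Structured Sparsity, Strong Convexity and Cotype}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every bounded class of linear functions on $\R^d$ lies in a ball of an overlapping group Lasso norm which has the same Gaussian width, up to a universal factor, and the geometry of the Lasso. The norm admits a strongly convex function of range $O(\ln d)$, and it satisfies the inequalities of Khintchine and Grothendieck with universal constants. In particular, every convex body is contained in one of cotype $2$ and comparable width. For these norms the generalization bound of Maurer and Pontil holds on every sample with the dimension in place of the number of groups, which may be exponentially larger. It follows that a class of Gaussian width $w$ has Rademacher complexity and average online regret $O(w\sqrt{\ln d/n})$ as soon as each of the $n$ observations is subgaussian, whatever the dependence between them. The logarithm cannot be improved.
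\end{abstract}

\section{Introduction}

We ask how much of the theory of the Lasso is available for an arbitrary class of linear functions. The answer is expressed through the structured sparsity norms of Maurer and Pontil \cite{MP}. For a finite set $\M$ of symmetric matrices whose ranges span $\R^d$, the norm and its dual are
\begin{equation}\label{eq:norm}
\|\beta\|_{\M}=\inf\Big\{\sum_{M\in\M}\|v_M\|:\ \sum_{M\in\M}Mv_M=\beta\Big\},
\qquad
\|z\|_{\M*}=\max_{M\in\M}\|Mz\|,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. With the Hilbert--Schmidt norm in its place, the same formulas define a dual pair of norms on $d\times T$ matrices. This is the multitask version of the regularizer.

The empirical Rademacher complexity and the Gaussian width of a nonempty bounded set $F\subset\R^d$ are
\[
\mathcal{R}_F(\mathbf{x})=\frac2n\,\E\sup_{\beta\in F}\Big|\sum_{i=1}^n\epsilon_i\ip{\beta}{x_i}\Big|,
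\qquad
w(F)=\E\sup_{\beta\in F}|\ip{\beta}{g}| .
\]
Here $\mathbf{x}=(x_1,\dots,x_n)$ is a sample, the $\epsilon_i$ are independent random signs, and $g$ is a standard Gaussian vector. For independent standard Gaussian observations the expected complexity is exactly $2w(F)/\sqrt n$. We write $\mathcal{R}_{\M}$ when $F$ is the unit ball of $\|\cdot\|_{\M}$. The main theorem of \cite{MP} implies
\begin{equation}\label{eq:MP}
\mathcal{R}_{\M}(\mathbf{x})\le\frac{2^{3/2}}{n}\sqrt{\max_{M\in\M}\sum_{i=1}^n\|Mx_i\|^2}\ \Big(2+\sqrt{\ln|\M|}\Big).
\end{equation}
Its authors ask how tight their bound is, and suggest combining it with metric entropy.

For the Lasso $|\M|=d$, and much more is true. The entropy provides a strongly convex function of range $\ln d$, which leads to online learning and to stable algorithms. Khintchine's inequality computes the norm of a random sum, and Grothendieck's inequality shows that semidefinite relaxations lose only a constant. A general class may require $\ln|\M|$ to be of order $d$, and then each of these statements can fail by a power of $d$ (see Section \ref{sec:cube}). We prove that they can always be restored by enlarging the class, at the price of a constant factor in its Gaussian width.

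\bigskip

Consider a finite family of subspaces $V$ which span $\R^d$, with weights $c_V$ such that
\begin{equation}\label{eq:adm}
c_V\ge\max\{1,\dim V\},\qquad \sum_V e^{-c_V}\le1 .
\end{equation}
We call the subspaces \emph{groups}, and we call $\M=\{c_V^{-1/2}P_V\}$ \emph{admissible}, where $P_V$ is the orthogonal projection onto $V$. Then
\begin{equation}\label{eq:group}
\|\beta\|_{\M}=\min\Big\{\sum_V\sqrt{c_V}\,\|v_V\|:\ v_V\in V,\ \sum_Vv_V=\beta\Big\}.
\end{equation}
This is the group Lasso with overlap \cite{JOV}, with general subspaces as groups and with weights of the kind used in model selection \cite{BBM}. Call a random vector $X$ \emph{subgaussian} if $\E e^{\ip uX}\le e^{\|u\|^2/2}$ for all $u$. A union bound (Lemma \ref{lem:union}) gives
\begin{equation}\label{eq:ten}
\E\|X\|_{\M*}^2\le10
\end{equation}
for every admissible $\M$ and every subgaussian $X$. In particular the unit ball of $\|\cdot\|_{\M}$ has Gaussian width at most $\sqrt{10}$.

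Throughout the paper $C$ and $c$ are positive universal constants, which may change from line to line. Our main result is proved in Section \ref{sec:main}.

\begin{theorem}\label{thm:main}
For every nonempty bounded set $F\subset\R^d$ there is an admissible $\M$ with the following properties.
\begin{itemize}
\item[\emph{(i)}] $\|\beta\|_{\M}\le C\,w(F)$ for every $\beta\in F$.
\item[\emph{(ii)}] There is a smooth convex function $\psi$ on $\R^d$ such that, whenever $\|\beta\|_{\M}\le1$ and $B$ is a matrix with $d$ rows,
\[
0\le\psi(\beta)\le C\ln(2d)
\qquad\text{and}\qquad
\tr\big(B^\top\nabla^2\psi(\beta)B\big)\ge\|B\|_{\M}^2 .
\]
\item[\emph{(iii)}] For every matrix $B$ with columns $\beta_1,\dots,\beta_T\in\R^d$,
\[
c\,\|B\|_{\M}\le\E\Big\|\sum_{t=1}^T\epsilon_t\beta_t\Big\|_{\M}\le\|B\|_{\M}.
\]
\end{itemize}
\end{theorem}

By (i) and \eqref{eq:ten}, $F$ lies in a ball of $\|\cdot\|_{\M}$ whose width is at most $Cw(F)$. For $B$ with one column, (ii) says that $\psi$ is strongly convex with respect to $\|\cdot\|_{\M}$, as the entropy is with respect to the $\ell_1$ norm. Part (iii) is a Khintchine inequality. Minkowski's inequality gives $\sum_t\|\beta_t\|_{\M}^2\le\|B\|_{\M}^2$, so (iii) implies
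\begin{equation}\label{eq:cotype}
\sum_t\|\beta_t\|_{\M}^2\le C\,\E\Big\|\sum_t\epsilon_t\beta_t\Big\|_{\M}^2 .
\end{equation}
That is, the norm has \emph{cotype} $2$ with a universal constant.

The first consequence is that the number of groups disappears from \eqref{eq:MP}.

\begin{corollary}\label{cor:trace}
For the set $\M$ of Theorem \ref{thm:main} and every sample $\mathbf{x}$,
\[
\frac{c}{n}\sqrt{\max_{M\in\M}\sum_i\|Mx_i\|^2}\le\mathcal{R}_{\M}(\mathbf{x})\le\frac{C\sqrt{\ln(2d)}}{n}\sqrt{\max_{M\in\M}\sum_i\|Mx_i\|^2}.
\]
\end{corollary}

The second consequence refers only to the original class. It says that the Gaussian width controls learning even when nothing is assumed about the joint distribution of the observations.

\begin{corollary}\label{cor:dep}
Let $F\subset\R^d$ be nonempty and bounded, and let $\mathbf{X}=(X_1,\dots,X_n)$ consist of subgaussian vectors with arbitrary dependence. Then
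\[
\E\,\mathcal{R}_F(\mathbf{X})\le C\,w(F)\sqrt{\frac{\ln(2d)}{n}} .
\]
Moreover, let $\phi_1,\dots,\phi_n$ be convex $1$-Lipschitz loss functions, which may depend on $\mathbf{X}$ in any way. There is an online algorithm, depending only on $F$ and $n$, which chooses $\beta_i$ in the closed convex hull of $F$ before seeing $(X_i,\phi_i)$ and satisfies
\[
\E\Big[\sum_{i=1}^n\phi_i(\ip{\beta_i}{X_i})-\inf_{\beta\in F}\sum_{i=1}^n\phi_i(\ip{\beta}{X_i})\Big]\le C\,w(F)\sqrt{n\ln(2d)} .
\]
\end{corollary}

The logarithm is necessary, and therefore so is the one in Theorem \ref{thm:main} (see Section \ref{sec:lasso}). Observations of the form $\Sigma^{1/2}X_i$ are handled by replacing $F$ with $\Sigma^{1/2}F$.

The third consequence is Grothendieck's inequality.

\begin{corollary}\label{cor:gt}
For the set $\M$ of Theorem \ref{thm:main}, every $d\times d$ matrix $A$ and every $T$,
\[
\max_{\|Z\|_{\M*},\|Z'\|_{\M*}\le1}\tr(Z^\top AZ')\le C\max_{\|z\|_{\M*},\|z'\|_{\M*}\le1}z^\top Az',
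\]
where $Z,Z'$ range over $d\times T$ matrices and $z,z'$ over vectors.
\end{corollary}

For large $T$ the left side is the semidefinite relaxation of the maximum on the right. The general bound on the gap of this relaxation is of order $\ln|\M|$ \cite{NRT}.

\bigskip

Part (i) of Theorem \ref{thm:main} alone, with one-dimensional groups, is Talagrand's convex hull theorem \cite{Tal87,Tal21}, and we use it. The new content is that (ii) and (iii) can be achieved at the same time. Inequalities of these two kinds are classical for particular norms, notably the $\ell_1$ norm and the trace norm \cite{TJ,BCL}, but we know of no earlier result of either kind for arbitrary $F$.

The bound \eqref{eq:MP} was improved in \cite{MPR}, where $\sqrt{\ln|\M|}$ is moved to a second term but remains present. Bounds for norms which are known to admit a strongly convex function are developed in \cite{KST}. For a given norm, the best such function is described by its worst case martingale inequalities \cite{Pis75,SST}, and these are not controlled by the Gaussian width. Smoothed online learning \cite{HRS} allows dependent observations, but it restricts the conditional distribution of each observation given the past. Corollary \ref{cor:dep} restricts only the marginals.

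Theorem \ref{thm:main} is an existence theorem. The number of groups may be exponential in $d$, and we make no claim of computational efficiency.

Section \ref{sec:examples} illustrates the results, Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:hilbert} carries the cotype inequality over to infinite dimensions.

\section{Examples}\label{sec:examples}

\subsection{The Cube}\label{sec:cube}

Take as groups the $2^{d-1}$ lines through the vertices of $[-1,1]^d$, each with weight $d$. This family is admissible, with $\|\beta\|_{\M}=d\|\beta\|_\infty$ and $\|z\|_{\M*}=\|z\|_1/d$. On the sample $e_1,\dots,e_d$ we have $\mathcal{R}_{\M}=2/n$, while $\sum_i\|Me_i\|^2=1/d$ for every $M$. So the factor $\sqrt{\ln|\M|}\asymp\sqrt d$ in \eqref{eq:MP} is attained. The same vectors show that \eqref{eq:cotype} fails by a factor $d$.

Now add the single group $\R^d$, with weight $d$. The unit ball becomes the Euclidean ball circumscribed about the cube. Its width grows by a factor of at most $\sqrt{\pi/2}$, and (ii) and (iii) hold. Theorem \ref{thm:main} says that such a repair is always possible. The difficulty is that a convex body may contain a great many cubes, of all sizes and dimensions, and that the added groups create new ones.

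\subsection{The Lasso}\label{sec:lasso}

Let $F$ be the unit ball of $\ell_1^d$, so that $w(F)\le\sqrt{2\ln(2d)}$. Let the $j$-th coordinate of $X_i$ be $\epsilon_{ij}|g_j|$, with independent signs $\epsilon_{ij}$ and one Gaussian vector $g$ common to all $i$. Every $X_i$ is standard Gaussian. By the central limit theorem, as $n\to\infty$,
\[
\frac{\sqrt n}{2}\,\E\,\mathcal{R}_F(\mathbf{X})\longrightarrow\E\max_{j\le d}|g_jg_j'|\ge c\ln(2d)\ge c\,w(F)\sqrt{\ln(2d)},
\]
where $g'$ is an independent copy of $g$. Thus Corollary \ref{cor:dep} is sharp. Its proof uses only (i), \eqref{eq:ten} and strong convexity, so the range $\ln(2d)$ in (ii) is sharp too.

\subsection{Large Dictionaries}

Let $F$ consist of $N\ge2$ unit vectors, so that $w(F)\le C\sqrt{\ln N}$. For dependent subgaussian observations the expected square root in \eqref{eq:MP} can be of order $\sqrt{n\ln N}$, and \eqref{eq:MP} gives the rate $\ln N/\sqrt n$. Corollary \ref{cor:dep} gives $\sqrt{\ln N\,\ln(2d)/n}$. For a dictionary of exponential size, such as a net of a parametric family, the sufficient sample size drops from $\ln^2N$ to $\ln N\,\ln(2d)$.

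\subsection{The Trace Norm}

Suppose that $F$ is invariant under a compact group $\mathcal{G}$ of orthogonal maps. With $\M$ from Theorem \ref{thm:main}, define
\[
\Omega(\beta)=\Big(\int_{\mathcal{G}}\|O\beta\|_{\M}^2\,dO\Big)^{1/2}.
\]
This invariant norm satisfies \eqref{eq:cotype} and is at most $Cw(F)$ on $F$. Its dual norm at $z$ is at most $(\int\|Oz\|_{\M*}^2\,dO)^{1/2}$, so its unit ball has width at most $\sqrt{10}$. By invariance $w(\mathcal{G}\beta)\le\sqrt{10}\,\Omega(\beta)$ for every $\beta$.

Let $F$ be the set of $p\times p$ matrices of rank one and norm one, and let $\mathcal{G}$ act by orthogonal multiplication on both sides. Then $w(F)\le2\sqrt p$. In terms of singular values, Chebyshev's sum inequality gives
\[
w(\mathcal{G}\beta)=\E\sum_js_j(\beta)s_j(g)\ge p^{-1}\|\beta\|_{\rm tr}\,\E\|g\|_{\rm tr}\ge c\sqrt p\,\|\beta\|_{\rm tr}.
\]
So $\Omega$ is equivalent to $\sqrt p\,\|\cdot\|_{\rm tr}$, and we recover the theorem of Tomczak-Jaegermann \cite{TJ} that the trace norm has cotype $2$. Averaging $\psi$ over $\mathcal{G}$ likewise recovers a strongly convex function of range $O(\ln p)$ for the trace norm \cite{BCL,KST}.

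\subsection{Tensors}

Let $F=\{a\otimes b\otimes e:\ a,b,e\text{ unit vectors in }\R^p\}$, which has width of order $\sqrt p$. The construction above gives an orthogonally invariant norm of cotype $2$ whose unit ball, after rescaling, contains $F$ and has width $O(\sqrt p)$. The trace norm of a matricization also has cotype $2$, but its ball has width of order $p$. For dependent subgaussian observations Corollary \ref{cor:dep} gives the rate $\sqrt{p\ln(2p)/n}$, while \eqref{eq:MP} applied to a net of $F$ gives $p/\sqrt n$. The cotype of the tensor nuclear norm itself is a different question (see \cite{BNR}), which we do not settle.

\section{Proofs}\label{sec:proofs}

We study the group Lasso estimator at all noise levels. The function $\psi$ is the sum over these levels of the smoothed optimal value. Its Hessian is large except along the directions in which the estimator follows its input, and we add finitely many subspaces approximating those directions as new groups. The procedure is not circular, because the new groups of a given weight depend only on groups of smaller weight.

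The telescoping argument in Lemma \ref{lem:risk} is a penalized variant of the integral decomposition of the Gaussian width by Pathak and Zhivotovskiy \cite{PZ}, and is related to the interpolation method of van Handel \cite{vH}. Gaussian smoothing as a source of regularizers appears in \cite{ALST}. The use of Stein's identity to bound the dimension of a face is taken from \cite{MW}.

\subsection{Notation and Auxiliary Results}

The letters $g,g',\gamma$ denote independent standard Gaussian vectors of the appropriate dimensions. A family of subspaces has \emph{complexity at most $k$} if it has at most $e^k$ members, each of dimension at most $k$. The letter $\Sigma$ always denotes a positive semidefinite matrix of trace one, so that $\|\Sigma\|_{HS}\le1$.

We use three standard Gaussian facts. Stein's identity states that $\E f(g)g^\top=\E\nabla f(g)$ for Lipschitz maps $f$. Concentration states that $\Pr\{f(g)>a+u\}\le e^{-u^2/2}$ for $u>0$, if $f$ is real and $1$-Lipschitz and $a$ is its mean or median. Finally, the Cauchy--Schwarz inequality applied to the likelihood ratio gives, for every Borel set $S$,
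\begin{equation}\label{eq:shift}
\Pr\{y+\sigma g\in S\}\ge e^{-\|x-y\|^2/\sigma^2}\,\Pr\{x+\sigma g\in S\}^2 .
\end{equation}
We also need Talagrand's theorem \cite{Tal87}, \cite[Section 2.11]{Tal21}.

\begin{theorem}\label{thm:tal}
Every nonempty bounded $F\subset\R^d$ lies in the closed convex hull of vectors $\pm u_1,\pm u_2,\dots$ with $\|u_j\|\sqrt{\ln(j+1)}\le C\,w(F)$.
\end{theorem}

\begin{lemma}\label{lem:union}
Let $\M$ be admissible and let $X$ be subgaussian. For $k\ge1$ and $u\ge0$,
\[
\Pr\big\{\|P_VX\|^2\ge(6+u)c_V\text{ for some group }V\text{ with }c_V\ge k\big\}\le e^{-uk/4}.
\]
In particular \eqref{eq:ten} holds.
\end{lemma}

\begin{proof}
We have $\E e^{\|P_VX\|^2/4}=\E e^{\ip{P_Vg}{X}/\sqrt2}\le\E e^{\|P_Vg\|^2/4}=2^{\dim V/2}\le e^{c_V/2}$. By Markov's inequality the probability for a single group is at most $e^{-c_V}e^{-uc_V/4}$. Sum over the groups, using \eqref{eq:adm}. To obtain \eqref{eq:ten}, take $k=1$ and integrate in $u$.
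\end{proof}

The next lemma replaces a random subspace by a finite family.

\begin{lemma}\label{lem:sample}
Let $k\ge1$ and let $P$ be a random orthogonal projection of rank at most $k$. There is a family $\V$ of complexity at most $Ck$ such that, for every $\Sigma$ and every real $a$,
\[
\Pr\{\tr(P\Sigma)\ge a\}\ge e^{-k}\quad\Longrightarrow\quad\max_{V\in\V}\tr(P_V\Sigma)\ge a-e^{-k}.
\]
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_N$ be independent copies of $P$, and put $f_{\Sigma,b}(P)=(\tr(P\Sigma)-b)_+$ for $b\in[0,1]$. Symmetrization and contraction \cite{LT} give
\begin{align*}
\E\sup_{\Sigma,b}\Big(\E f_{\Sigma,b}(P)-\frac1N\sum_jf_{\Sigma,b}(P_j)\Big)
&\le\frac2N\,\E\Big(\Big\|\sum_j\epsilon_jP_j\Big\|_{HS}+\Big|\sum_j\epsilon_j\Big|\Big)\\
&\le\frac{2(\sqrt k+1)}{\sqrt N}.
\end{align*}
This is less than $e^{-2k}$ for some $N\le e^{Ck}$. Fix a realization for which the supremum is less than $e^{-2k}$, and let $\V$ consist of the ranges of the $P_j$.

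Suppose that the hypothesis holds for $\Sigma$ and $a$. Then $a\le1$, and we may assume $b:=a-e^{-k}\ge0$. Since $\E f_{\Sigma,b}(P)\ge e^{-2k}$, some $f_{\Sigma,b}(P_j)$ is positive.
\end{proof}

\subsection{Properties of the Group Lasso Estimator}

Consider any finite family of weighted subspaces, possibly empty. Let $\Omega_k(v)$ be the minimum in \eqref{eq:group} when only groups of weight at most $k$ are allowed. We set $\Omega_k(0)=0$, and $\Omega_k(v)=\infty$ if $v$ has no decomposition. For $i\ge0$ put $\sigma_i=2^{-i}$ and
\[
\Pi_{i,k}(y)=\arg\min_v\Big\{5\,\Omega_k(v)+\frac{\|y-v\|^2}{2\sigma_i}\Big\},\qquad\Pi_i=\Pi_{i,\infty}.
\]
These are proximal maps of convex functions. Hence they are $1$-Lipschitz, and almost everywhere their Jacobians are symmetric with eigenvalues in $[0,1]$.

The first lemma shows that the estimation errors are summable over the noise levels, and that an accurate estimate does not use groups of large weight.

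\begin{lemma}\label{lem:risk}
Let $\M$ be admissible and $\|\beta\|_{\M}\le1$. There are integers $k_i\ge24(i+1)$ with $\sum_{i\ge0}\sigma_ik_i\le C$ such that, for each $i\ge0$ and $y=\beta+\sigma_ig$, with probability at least $1-4^{-i}/2$,
\[
\Pi_i(y)=\Pi_{i,k_i}(y)\qquad\text{and}\qquad\|\Pi_i(y)-\beta\|\le\sigma_i\sqrt{k_i}.
\]
\end{lemma}

\begin{proof}
Let $r_i^2=\E\|\Pi_i(\beta+\sigma_ig)-\beta\|^2$ and
\[
G(\sigma)=\E\max_v\Big\{\ip{g}{v-\beta}-5\|v\|_{\M}+5\|\beta\|_{\M}-\frac{\|v-\beta\|^2}{2\sigma}\Big\}\ge0 .
\]
For $\sigma=\sigma_i$ the maximizer is $\Pi_i(\beta+\sigma_ig)$. Using the same point for $\sigma=2\sigma_i$ gives $G(2\sigma_i)\ge G(\sigma_i)+r_i^2/(4\sigma_i)$. Therefore $\sum_ir_i^2/\sigma_i\le4G(2)$.

Write $g=g_1+g_2$, where $g_1$ is the point of $\{z:\|z\|_{\M*}\le5\}$ nearest to $g$. By \eqref{eq:ten} the $1$-Lipschitz function $\|g_2\|$ has median zero, so $\E\|g_2\|^2\le2$. Since
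\[
\ip{g_1}{v-\beta}\le5\|v\|_{\M}+5\|\beta\|_{\M},\qquad\ip{g_2}{v-\beta}-\tfrac14\|v-\beta\|^2\le\|g_2\|^2,
\]
we get $G(2)\le12$. The integers $k_i=\lceil4r_i^2/\sigma_i^2\rceil+24(i+1)$ thus satisfy $\sum_i\sigma_ik_i\le C$.

Fix $i$ and write $k=k_i$ and $v=\Pi_i(y)$. The function $\|v-\beta\|/\sigma_i$ is $1$-Lipschitz in $g$ and has mean at most $\sqrt k/2$. It exceeds $\sqrt k$ with probability at most $e^{-k/8}$. By Lemma \ref{lem:union}, outside an event of probability $e^{-5k/2}$ we have $\|P_Vg\|<4\sqrt{c_V}$ for all groups with $c_V>k$. The two exceptional probabilities add up to at most $2e^{-3(i+1)}\le4^{-i}/2$.

Outside these events, the vector $z=(y-v)/(5\sigma_i)$ satisfies
\[
\|P_Vz\|\le\big(\|P_Vg\|+\sqrt k\big)/5<\sqrt{c_V}\qquad\text{whenever }c_V>k .
\]
The optimality conditions for $v$ are $\|z\|_{\M*}\le1$ and $\ip zv=\|v\|_{\M}$. For an optimal decomposition $v=\sum_Vv_V$, the numbers $\sqrt{c_V}\|v_V\|-\ip{z}{v_V}$ are therefore nonnegative with sum zero. Hence $v_V=0$ whenever $c_V>k$, so $\Omega_k(v)=\|v\|_{\M}$. As $\Omega_k\ge\|\cd|\|_{\M}$ everywhere, $v=\Pi_{i,k}(y)$.
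\end{proof}

A \emph{profile} is a finite sequence $\tau=(k_0,\dots,k_i)$ of positive integers, and $|\tau|=k_0+\dots+k_i$. There are fewer than $2^m$ profiles with $|\tau|\le m$. Let $S_\tau$ be the set of all $\beta$ with $\|\beta\|\le1$ and
\[
\Pr\big\{\|\Pi_{j,k_j}(\beta+\sigma_jg)-\beta\|\le\sigma_j\sqrt{k_j}\big\}\ge\tfrac12\qquad\text{for }j=0,\dots,i .
\]
If $\M$ is admissible, then $\|\cdot\|\le\|\cdot\|_{\M}$. So for $\|\beta\|_{\M}\le1$, Lemma \ref{lem:risk} provides profiles $\tau_i=(k_0,\dots,k_i)$ with
\begin{equation}\label{eq:profile}
\beta\in S_{\tau_i}\ \text{ for all }i\ge0,\qquad\sum_{i\ge0}\sigma_i|\tau_i|=2\sum_{i\ge0}\sigma_ik_i\le C .
\end{equation}

The next two lemmas do not require admissibility. \emph{The objects they produce are built only from the groups of weight at most $|\tau|$.}

\begin{lemma}\label{lem:net}
For every profile $\tau=(k_0,\dots,k_i)$ there is a set $U_\tau$ of at most $e^{18|\tau|}$ points such that every point of $S_\tau$ is within distance $2\sigma_i\sqrt{k_i}$ of $U_\tau$.
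\end{lemma}

\begin{proof}
Consider points of $S_\tau$ which lie in a ball with centre $u$ and radius $\rho$, and whose mutual distances exceed $2\sigma_i\sqrt{k_i}$. For these points $\beta$ the sets $\{y:\|\Pi_{i,k_i}(y)-\beta\|\le\sigma_i\sqrt{k_i}\}$ are disjoint. By \eqref{eq:shift} each of them contains $u+\sigma_ig$ with probability at least $e^{-\rho^2/\sigma_i^2}/4$. So the part of $S_\tau$ in this ball is covered by at most $4e^{\rho^2/\sigma_i^2}$ balls of radius $2\sigma_i\sqrt{k_i}$.

For $i=0$ apply this to the unit ball. For $i\ge1$ apply it to each ball in the cover of $S_{(k_0,\dots,k_{i-1})}\supset S_\tau$, where $\rho^2/\sigma_i^2=16k_{i-1}$. The total number of balls is at most $4^{i+1}\exp(1+16\sum_{j<i}k_j)\le e^{18|\tau|}$.
\end{proof}

\begin{lemma}\label{lem:jac}
For every profile $\tau=(k_0,\dots,k_i)$ there is a family $\V_\tau$ of complexity at most $C|\tau|$ with the following property. Let $\beta\in S_\tau$ and $J=\E\nabla\Pi_{i,k_i}(\beta+\sigma_ig)$. Then for every $\Sigma$ there is $V\in\V_\tau$ with
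\[
\tr\big((I-P_V)\Sigma\big)\le8\tr\big((I-J)\Sigma\big)+e^{-k_i}.
\]
\end{lemma}

\begin{proof}
Write $k=k_i$, $\Pi=\Pi_{i,k}$ and $\sigma=\sigma_i/\sqrt2$. Let $\bar J(y)=\E\nabla\Pi(y+\sigma g')$, and let $P(y)$ be the projection onto the span of the eigenvectors of $\bar J(y)$ with eigenvalue at least $1/2$. Then
\begin{equation}\label{eq:spectral}
\operatorname{rank}P(y)\le4\|\bar J(y)\|_{HS}^2,\qquad I-P(y)\preceq2\big(I-\bar J(y)\big).
\end{equation}
For each $u\in U_\tau$ apply Lemma \ref{lem:sample}, with $200k$ in place of $k$, to the projection $P(u+\sigma g)$, which we replace by $0$ if its rank exceeds $200k$. Let $\V_\tau$ be the union of the resulting families. Its complexity is at most $C|\tau|$.

Let $\beta\in S_\tau$. By Stein's identity $\bar J(y)=\sigma^{-1}\E(\Pi(y+\sigma g')-\beta)g'^\top$, so Bessel's inequality gives
\[
\|\bar J(y)\|_{HS}^2\le\sigma^{-2}\,\E\|\Pi(y+\sigma g')-\beta\|^2 .
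\]
Now take $y=\beta+\sigma g$, so that $y+\sigma g'$ has the distribution of $\beta+\sigma_ig$. The $1$-Lipschitz function $\|\Pi(\beta+\sigma_ig)-\beta\|/\sigma_i$ has a median at most $\sqrt k$, and hence second moment at most $2k+4\le6k$. It follows that $\E\|\bar J(y)\|_{HS}^2\le12k$. Also $\E\bar J(y)=J$. By \eqref{eq:spectral} and two applications of Markov's inequality, with probability at least $1/2$,
\[
\operatorname{rank}P(y)\le200k\qquad\text{and}\qquad\tr\big((I-P(y))\Sigma\big)\le8\tr\big((I-J)\Sigma\big).
\]
Choose $u\in U_\tau$ with $\|u-\beta\|^2\le4\sigma_i^2k=8\sigma^2k$. By \eqref{eq:shift} the same two inequalities hold for $y=u+\sigma g$ with probability at least $e^{-8k}/4\ge e^{-200k}$. Lemma \ref{lem:sample} now provides $V$.
\end{proof}

\subsection{From Finite Sets to Subspaces}

For part (iii) we need one more tool. If a Gaussian vector is usually close to a finite set, then a fixed fraction of its variance lies in one of a few subspaces, and these can be chosen before the vector is known.

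\begin{lemma}\label{lem:gauss}
Let $m\ge1$ and let $U\subset\R^d$ have at most $e^m$ points. There is a family $\V(U)$ of complexity at most $Cm$ such that, for every nonzero matrix $B$ with $d$ rows,
\[
\Pr\big\{\dist(B\gamma,U)\le\tfrac14\|B\|_{HS}\big\}\ge0.9
\quad\Longrightarrow\quad
\max_{V\in\V(U)}\|P_VB\|_{HS}^2\ge c\,\|B\|_{HS}^2 .
\]
\end{lemma}

\begin{proof}
Let $K$ be the convex hull of $0$ and the vectors $\pm u/\|u\|$ with $0\ne u\in U$, so that $w(K)\le2\sqrt m$. The function
\[
\varphi(y)=\max_{v\in K}\big(\ip vy-\tfrac12\|v\|^2\big)
\]
is convex and nonnegative, and its gradient is the nearest point map $\Pi$ of $K$. Because $K$ is a polytope, the Jacobian $J(y)$ of $\Pi$ is almost everywhere an orthogonal projection, onto the subspace parallel to a face. Put $a=1/128$ and $\sigma=a/(4\sqrt m)$.

Suppose that $B$ satisfies the hypothesis. The vector $Y=B\gamma/\|B\|_{HS}$ has a covariance $\Sigma$ of trace one, and $\E\|Y\|^4\le3$. The Paley--Zygmund inequality gives $\Pr\{\|Y\|\ge1/2\}\ge3/16$. So with probability at least $1/12$, the vector $Y$ has norm at least $1/2$ and is within $1/4$ of a line through a nonzero point of $U$. Its component along that line then has squared length at least $3/16$, which gives $\varphi(Y)\ge3/32$. Thus $\E\varphi(Y)\ge a$.

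Let $Z=Y+\sigma g$. By Stein's identity in $\gamma$, convexity and Jensen's inequality,
\[
\E\tr(J(Z)\Sigma)=\E\ip{\Pi(Z)}{Y}\ge\E\varphi(Z)-\E\varphi(\sigma g)\ge\E\varphi(Y)-\sigma w(K)\ge a/2 .
\]
By Stein's identity in $g$,
\[
\E\tr J(Z)=\sigma^{-1}\E\ip{\Pi(Z)}{g}\le w(K)/\sigma\le8m/a .
\]
Since $\tr(J\Sigma)\le1$, the first bound gives $\Pr\{\tr(J(Z)\Sigma)\ge a/4\}\ge a/4$. Each of the events $\tr J(Z)>128m/a^2$ and $\|Y\|^2>16/a$ has probability at most $a/16$. Hence there is a point $y$ with $\|y\|^2\le16/a$ such that the set
\[
S=\{z:\ \tr(J(z)\Sigma)\ge a/4,\ \tr J(z)\le128m/a^2\}
\]
contains $y+\sigma g$ with probability at least $a/8$. By \eqref{eq:shift}, $\Pr\{\sigma g\in S\}\ge e^{-k}$ with $k=Cm$. We take $C$ so large that also $k\ge128m/a^2$ and $e^{-k}\le a/8$.

Let $\V(U)$ be given by Lemma \ref{lem:sample} for the projection $J(\sigma g)$, which we replace by $0$ if its rank exceeds $k$. This family does not depend on $B$, and it contains a subspace with $\tr(P_V\Sigma)\ge a/8$.
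\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

\noindent\textbf{The groups.} Let $L\ge0$ be the least integer with $4^L\ge d$. We define groups of levels $l=0,\dots,L$ in increasing order. All groups of level $l$ get the weight $C_04^l$, where $C_0>1$ is fixed below. A subspace may occur at several levels.

Suppose that $l<L$ and that the levels below $l$ have been defined. All groups of weight at most $4^l$ are then known, and no later step adds to them. So we can fix $U_\tau$ and $\V_\tau$, once and for all, for every profile with $|\tau|\le4^l$. The set
\[
U^l=\{0\}\cup\bigcup_{|\tau|\le4^l}U_\tau
\]
has at most $e^{20\cdot4^l}$ points. To \emph{refine} a family of subspaces means to add, for each member $V$, all sums $V+V'$ with $V'\in\V((I-P_V)U^l)$. Let $\W_{-1}$ consist of the zero subspace, and obtain $\W_l$ from $\W_{l-1}$ by $r$ successive refinements. Here $r$ is a fixed integer with $(1-c)^r\le1/16$, for the constant $c$ of Lemma \ref{lem:gauss}.

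The groups of level $l<L$ are:
\begin{itemize}
\item[(a)] the lines spanned by the vectors $u_j$ of Theorem \ref{thm:tal} with $\ln(j+1)\le4^l$;
\item[(b)] the sums $V+V'$ with $V\in\V_\tau$, $V'\in\V_{\tau'}$ and $|\tau|,|\tau'|\le4^l$;
\item[(c)] the members of $\W_l$.
\end{itemize}
The only group of level $L$ is $\R^d$.

A refinement at level $l$ increases the complexity by at most $C4^l$, so $\W_l$ has complexity at most $C4^l$. The same bound holds for (a) and (b). The constants in Lemmas \ref{lem:net}, \ref{lem:jac} and \ref{lem:gauss} do not depend on the weights. Hence the groups of level $l$ have complexity at most $C_14^l$, with $C_1\ge1$ independent of $C_0$. Take $C_0=C_1+1$. Then $\sum_Ve^{-c_V}\le\sum_le^{-4^l}<1$, and the resulting $\M$ is admissible.

Below we use repeatedly that $\|B\|_{\M}\le\sqrt{c_V}\|B\|_{HS}$ if the columns of $B$ lie in the group $V$.

\begin{proof}[Proof of (i)]
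Given $j$, let $l\ge0$ be least with $\ln(j+1)\le4^l$. Then $u_j$ lies in a group of level $\min\{l,L\}$, whose weight is at most $4C_0\ln(j+1)$. So $\|u_j\|_{\M}\le Cw(F)$, and Theorem \ref{thm:tal} gives (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Define
\[
\psi_i(\beta)=\E\min_v\Big\{5\|v\|_{\M}+\frac{\|\beta+\sigma_ig-v\|^2}{2\sigma_i}\Big\}.
\]
This function is smooth, convex and even, so its minimum is at $0$. Replacing $v$ by $v+\beta$ shows that
\begin{equation}\label{eq:range}
0\le\psi_i(\beta)-\psi_i(0)\le5\|\beta\|_{\M}.
\end{equation}
As a function of $y=\beta+\sigma_ig$, the minimum has gradient $(y-\Pi_i(y))/\sigma_i$. Therefore
\[
\nabla^2\psi_i(\beta)=\sigma_i^{-1}\big(I-\E\nabla\Pi_i(\beta+\sigma_ig)\big).
\]

Fix $\beta$ with $\|\beta\|_{\M}\le1$ and $B$ with $\|B\|_{HS}=1$. Put $\Sigma=BB^\top$ and $h_i=\tr(B^\top\nabla^2\psi_i(\beta)B)$. Take $k_i$ and $\tau_i$ as in Lemma \ref{lem:risk} and \eqref{eq:profile}, and let $J_i=\E\nabla\Pi_{i,k_i}(\beta+\sigma_ig)$. Two Lipschitz maps have the same Jacobian at almost every point where they coincide. So Lemma \ref{lem:risk} gives
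\[
\tr\big((I-J_i)\Sigma\big)\le\sigma_ih_i+4^{-i}.
\]
Since $e^{-k_i}\le4^{-i}$, Lemma \ref{lem:jac} provides $V_i\in\V_{\tau_i}$ such that
\begin{equation}\label{eq:err}
\delta_i^2:=\|(I-P_{V_i})B\|_{HS}^2\le8\sigma_ih_i+9\cdot4^{-i}.
\end{equation}
Set $V_{-1}=\{0\}$ and $\delta_{-1}=1$, and write
\[
B=\sum_{i=0}^{2L}\big(P_{V_i}-P_{V_{i-1}}\big)B+\big(I-P_{V_{2L}}\big)B .
\]
The $i$-th summand has Hilbert--Schmidt norm at most $\delta_i+\delta_{i-1}$, and its columns lie in $V_i+V_{i-1}$. This space is contained in a group of weight at most $4C_0|\tau_i|$, which is either of type (b) or equal to $\R^d$. For the last term we use the group $\R^d$, of weight $C_0/\sigma_{2L}$. Thus
\[
\|B\|_{\M}\le C\sum_{i=0}^{2L}\sqrt{|\tau_i|}\,(\delta_i+\delta_{i-1})+C\,\frac{\delta_{2L}}{\sqrt{\sigma_{2L}}} .
\]
The Cauchy--Schwarz inequality, \eqref{eq:profile} and \eqref{eq:err} give
\[
\|B\|_{\M}^2\le C\Big(1+\sum_{i=0}^{2L}\sigma_i|\tau_i|\Big)\Big(1+\sum_{i=0}^{2L}\frac{\delta_i^2}{\sigma_i}\Big)\le C_2\Big(1+\sum_{i=0}^{2L}h_i\Big)
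\]
for a universal constant $C_2$. By homogeneity in $B$, the function
\[
\psi(\beta)=C_2\Big(\|\beta\|^2+\sum_{i=0}^{2L}\big(\psi_i(\beta)-\psi_i(0)\big)\Big)
\]
satisfies the Hessian inequality in (ii). By \eqref{eq:range} its values on the unit ball lie between $0$ and $C_2(10L+6)\le C\ln(2d)$.
\end{proof}

\begin{proof}[Proof of (iii)]
We first show that
\begin{equation}\label{eq:chain}
\sum_{l<L}2^l\dist(\beta,U^l)\le C\qquad\text{whenever }\|\beta\|_{\M}\le1 .
\end{equation}
Take the profiles in \eqref{eq:profile}. If $4^l<|\tau_0|$, the distance is at most $\|\beta\|\le1$. If $|\tau_i|\le4^l<|\tau_{i+1}|$, it is at most $2\sigma_i\sqrt{k_i}$ by Lemma \ref{lem:net}. Summing geometric series, the left side of \eqref{eq:chain} is at most $2\sqrt{|\tau_0|}+4\sum_i\sigma_i|\tau_{i+1}|\le C$.

Next we prove the Gaussian form of the lower bound,
\begin{equation}\label{eq:gk}
\|B\|_{\M}\le C_3\,\E\|B\gamma\|_{\M}.
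\end{equation}
We may assume $\E\|B\gamma\|_{\M}=1/20$. Since $\E\|B\gamma\|^4\le3\|B\|_{HS}^4$, H\"older's inequality gives $\|B\|_{HS}\le\sqrt3\,\E\|B\gamma\|\le1$. For $l<L$ let
\[
\rho_l=20\,\E\big[\dist(B\gamma,U^l)\,\mathbf{1}\{\|B\gamma\|_{\M}\le1\}\big].
\]
Then $\sum_l2^l\rho_l\le C$ by \eqref{eq:chain}. Two applications of Markov's inequality give $\Pr\{\dist(B\gamma,U^l)\le\rho_l\}\ge0.9$.

Let $V$ be any subspace, and suppose that $R=(I-P_V)B$ satisfies $\|R\|_{HS}>4\rho_l$. Projections do not increase distances, so Lemma \ref{lem:gauss} applies to $R$ and $(I-P_V)U^l$. It provides $V'\in\V((I-P_V)U^l)$ with
\[
\|(I-P_{V+V'})B\|_{HS}^2\le\|(I-P_{V'})R\|_{HS}^2\le(1-c)\|R\|_{HS}^2 .
\]
Use this step up to $r$ times at each level. We obtain subspaces $\{0\}=V_{-1}\subset V_0\subset\dots\subset V_{L-1}$ with $V_l\in\W_l$, such that the numbers $a_l=\|(I-P_{V_l})B\|_{HS}$ satisfy
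\[
a_{-1}\le1,\qquad a_l\le a_{l-1}/4+4\rho_l .
\]
Multiplying by $2^l$ and summing gives $\sum_{l<L}2^la_l\le C$. With $V_L=\R^d$ we have $B=\sum_{l=0}^L(P_{V_l}-P_{V_{l-1}})B$. Each $V_l$ is a group of level $l$, so
\[
\|B\|_{\M}\le\sqrt{C_0}\sum_{l=0}^L2^la_{l-1}\le C .
\]
This proves \eqref{eq:gk}.

It remains to pass to signs. Suppose that a random vector $\xi$ satisfies $\E\xi\xi^\top=s^2I$. An optimal decomposition $B=\sum_VB_V$ gives
\begin{equation}\label{eq:easy}
\E\|B\xi\|_{\M}\le\sum_V\sqrt{c_V}\,\E\|B_V\xi\|\le s\|B\|_{\M}.
\end{equation}
For $\xi=\epsilon$ this is the upper bound in (iii). For the lower bound take $\xi_t=\gamma_t\mathbf{1}\{|\gamma_t|>\lambda\}$, with a universal $\lambda$ so large that $s\le1/(2C_3)$. The coordinates of $\gamma-\xi$ are independent, symmetric and bounded by $\lambda$. By \eqref{eq:gk}, the contraction principle and \eqref{eq:easy},
\[
\|B\|_{\M}\le C_3\lambda\,\E\|B\epsilon\|_{\M}+\tfrac12\|B\|_{\M}.\qedhere
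\]
\end{proof}

\subsection{Proofs of the Corollaries}

Write $D=C\ln(2d)$ for the bound on $\psi$ in Theorem \ref{thm:main}.

\begin{proof}[Proof of Corollary \ref{cor:trace}]
Let $Z$ be the matrix with columns $x_1,\dots,x_n$. The square root in the statement is $\|Z\|_{\M*}$, and $\mathcal{R}_{\M}(\mathbf{x})=(2/n)\E\|Z\epsilon\|_{\M*}$. The lower bound is the Khintchine--Kahane inequality for a single $M$.

For the upper bound, let $\beta(z)$ maximize $\ip\beta z-\psi(\beta)$ over the unit ball of $\|\cdot\|_{\M}$. Adding the optimality conditions at $z$ and $z'$ gives
\begin{equation}\label{eq:mono}
\ip{z'-z}{\beta(z')-\beta(z)}\ge\ip{\nabla\psi(\beta(z'))-\nabla\psi(\beta(z))}{\beta(z')-\beta(z)} .
\end{equation}
Since $\nabla^2\psi\succeq I$ on the ball, $\beta(\cdot)$ is Lipschitz. Let $B$ be the Jacobian of $\gamma\mapsto\beta(Z\gamma)$ at a point where it exists. Apply \eqref{eq:mono} with $z=Z\gamma$ and $z'=z+sx_i$, divide by $s^2$, let $s\to0$ and sum over $i$. With (ii) this gives
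\[
\|B\|_{\M}^2\le\tr(B^\top Z)\le\|B\|_{\M}\|Z\|_{\M*},
\]
and so $\tr(B^\top Z)\le\|Z\|_{\M*}^2$. Because $0\le\psi\le D$, we have $\|z\|_{\M*}\le D+\ip{\beta(z)}{z}$. Stein's identity now gives
\[
\E\|Z\gamma\|_{\M*}\le D+\E\tr(B^\top Z)\le D+\|Z\|_{\M*}^2 .
\]
Rescaling $Z$ yields $\E\|Z\gamma\|_{\M*}\le2\sqrt D\,\|Z\|_{\M*}$. Finally, $\E\|Z\epsilon\|_{\M*}\le\sqrt{\pi/2}\,\E\|Z\gamma\|_{\M*}$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dep}]
We may assume $w(F)>0$. By (i) the closed convex hull of $F$ is $\rho K$, where $\rho=Cw(F)$ and $K$ lies in the unit ball of $\|\cdot\|_{\M}$. For $\eta>0$ the algorithm plays $\beta_i=\rho b_i$, where
\[
b_i=\arg\min_{b\in K}\Big\{\frac{\psi(b)}{\eta}+\sum_{j<i}\ip{b}{z_j}\Big\},\qquad z_j=\phi_j'(\ip{\beta_j}{X_j})X_j,
\]
and $\phi_j'$ is a subgradient. The function $\psi$ is $1$-strongly convex on $K$ with respect to $\|\cdot\|_{\M}$, and has values in $[0,D]$. The regret bound for the regularized leader \cite[Theorem 2.11]{SS} then states that, for every sequence $z_1,\dots,z_n$ and every $b\in K$,
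\[
\sum_i\ip{b_i-b}{z_i}\le\frac D\eta+\eta\sum_i\|z_i\|_{\M*}^2 .
\]
By convexity of the losses and \eqref{eq:ten}, the expected regret is at most $\rho(D/\eta+10\eta n)$. Choosing $\eta=\sqrt{D/(10n)}$ proves the second assertion.

For the first, apply the second to $F\cup(-F)$ and $\phi_i(s)=-\epsilon_is$. The sign $\epsilon_i$ is independent of $(\beta_i,X_i)$, so the expected loss of the algorithm is zero. Its expected regret is therefore $(n/2)\,\E\,\mathcal{R}_F(\mathbf{X})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gt}]
We use Pisier's factorization theorem \cite[Theorem 4.1]{Pis86}. It states that if $E_1$ and $E_2$ are finite dimensional normed spaces, then every operator $A:E_1\to E_2$ factors through a Hilbert space, and the product of the norms of the two factors is at most $\|A\|$ times a function of the cotype $2$ constants of $E_1^*$ and $E_2$.

Scale $A$ so that the maximum on the right side is $1$. Then $A$ has norm $1$ from $\|\cdot\|_{\M*}$ to $\|\cdot\|_{\M}$. By \eqref{eq:cotype} we can write $A=G_1^\top G_2$ with $\|G_jz\|\le C\|z\|_{\M*}$ for all $z$. By duality $\|G_j^\top y\|_{\M}\le C\|y\|$ for all $y$. Part (iii), applied to $B=G_j^\top G_jZ$, gives
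\[
\|G_jZ\|_{HS}^2=\tr(B^\top Z)\le C\,\E\|G_jZ\epsilon\|\,\|Z\|_{\M*}\le C\|G_jZ\|_{HS}\|Z\|_{\M*}.
\]
So $\|G_jZ\|_{HS}\le C\|Z\|_{\M*}$ for every $Z$. Since $\tr(Z^\top AZ')\le\|G_1Z\|_{HS}\|G_2Z'\|_{HS}$, the claim follows.
\end{proof}

\section{Extension to the Infinite Dimensional Case}\label{sec:hilbert}

Parts (i) and (iii) of Theorem \ref{thm:main} do not involve $d$, and the cotype inequality survives the passage to a Hilbert space. For $F\subset\ell_2$ we define $w(F)$ as the supremum of the widths of its finite subsets.

\begin{theorem}
Let $F\subset\ell_2$ with $0<w(F)<\infty$. There is a norm $\Omega$ on a subspace of $\ell_2$ whose unit ball contains $F$ and has width at most $Cw(F)$, and whose cotype $2$ constant is at most $C$.
\end{theorem}

\begin{proof}
Let $Q_d$ be the projection onto the first $d$ coordinates. By Jensen's inequality $w(Q_dF)\le w(F)$. Let $\M_d$ be given by Theorem \ref{thm:main} for $Q_dF$. With $\rho=Cw(F)$, the seminorms $\Omega^{(d)}(\beta)=\|Q_d\beta\|_{\M_d}/\rho$ are at most $1$ on $F$. Let $\Omega$ be their limit along a free ultrafilter, restricted to the subspace where it is finite.

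Since $\Omega(\beta)\ge\|\beta\|/\rho$, this is a norm. Inequality \eqref{eq:cotype} involves finitely many vectors, so it passes to the limit. If $S$ is a finite subset of the unit ball of $\Omega$, then $\Omega^{(d)}\le2$ on $S$ for infinitely many $d$. For these $d$ we have $w(Q_dS)\le2\sqrt{10}\,\rho$ by \eqref{eq:ten}. Letting $d\to\infty$ gives the same bound for $w(S)$.
\end{proof}

\section{Conclusion and Future Work}

Up to a constant factor in Gaussian width, every class of linear functions can be replaced by a structured sparsity ball with the strong convexity, the Khintchine inequality and the Grothendieck inequality of the Lasso. For this ball the quantity $\max_M\sum_i\|Mx_i\|^2$ of \cite{MP} determines the Rademacher complexity of every sample within a factor of order $\sqrt{\ln d}$, however many groups there are. The same factor is the exact worst case price, in Rademacher complexity, of arbitrary dependence between subgaussian observations.

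Two questions remain open here. The first is to identify the classes for which $\psi$ can be evaluated in polynomial time. The second is whether Theorem \ref{thm:main} has an analogue in which the Gaussian width is replaced by the corresponding average for a general log-concave distribution.

\end{document}
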